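# A Short Proof of Optimal Reconstruction of Bounded Degree Graphs Under the Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive query to a hidden graph returns the number of edges spanned by a set of vertices. Grebinski and Kucherov proved that, for constant $d$, asymptotically $24dn$ non-adaptive queries determine any graph with $n$ vertices and maximum degree at most $d$. We give a short self-contained proof, which also lowers the bound to $(4+o(1))dn$. The queries are uniformly random sets, and the analysis consists of one application of the Cauchy–Schwarz inequality and a geometric series. The same lemma gives $O(dn)$ queries, with no restriction on $d$, for a class that includes trees and $d$-degenerate graphs.

## 1 Introduction and Definitions

In a combinatorial search problem, a hidden member of a known finite class has to be identified from the answers to as few questions as possible. An algorithm is *non-adaptive* if it lists all its questions before seeing any answer.

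Here the hidden object is a simple graph $G$ on $V=\{1,\dots,n\}$. In the *additive model* a query is a set $W\subseteq V$, and its answer $\mu_G(W)$ is the number of edges of $G$ with both ends in $W$. A non-adaptive algorithm for a class $\mathcal G$ is thus a list $W_1,\dots,W_k$ that *separates* $\mathcal G$: any two distinct graphs of $\mathcal G$ give different answers to some $W_i$.

The main theorem of Grebinski and Kucherov [9, Theorem 5] states that, for constant $d$, the graphs of maximum degree at most $d$ are separated by $(24+o(1))dn$ queries. This is optimal up to the constant. Their proof combines two matrices. One comes from a probabilistic argument based on Sperner's theorem, and the other from Lindström's construction with Möbius functions. Together the matrices solve a bipartite problem, whose queries are then simulated by additive ones.

Later work treats larger classes. Grebinski [8] handled $d$-degenerate graphs. Choi and Kim [3] showed that $O(m\log n/\log m)$ queries suffice for graphs with $m$ edges. Bshouty and Mazzawi gave an algebraic approach to this bound, covering weighted graphs [2] and hypergraphs [1]. Each of these results implies the bound $O(dn)$. The argument in [1], for example, passes to multilinear queries modulo a prime and treats small and large supports separately. For large supports it chooses the queries in two random stages, using a Chernoff bound and a modular Littlewood–Offord inequality.

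The proof given here works directly with uniformly random additive queries. It needs no auxiliary matrices, no simulation of other queries and no division into cases. It also uses neither Sperner's theorem nor any estimate of binomial coefficients.

Two of its ideas are borrowed. Choosing random queries and taking a union bound over differences goes back to the work of Erdős and Rényi on coin weighing [6]. Correlating the sign of a polynomial with a sum of nearly orthogonal functions is a method for bounding the average sensitivity of threshold functions. It appears in Diakonikolas et al. [4] and, for quadratic polynomials supported on a graph, in Kim, Maldonado and Wellens [10, proof of Theorem 1.3]. It is also known that sensitivity methods yield anti-concentration [7, 12]. Our adaptation attaches the functions to edges instead of vertices. This gives a single bound that is strong enough for differences of every size.

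Section 2 estimates the probability that one random query fails to distinguish two graphs. Section 3 deduces the main theorem. Section 4, which is not needed for that theorem, applies the same estimate to other classes.

## 2 Separating Two Graphs

Whether a query distinguishes two graphs depends only on the edges where they disagree.

**Definition 2.1** The *difference* of distinct graphs $G_1,G_2$ is the signed graph $H$ on $V$ formed by the edges lying in exactly one of them. An edge $e$ of $H$ has sign $\sigma(e)=1$ if it lies in $G_1$, and $\sigma(e)=-1$ if it lies in $G_2$. Put
$$f(W)=\mu_{G_1}(W)-\mu_{G_2}(W)=\sum_{e\in H,\ e\subseteq W}\sigma(e).$$
The query $W$ *misses* $H$ if $f(W)=0$.

**Definition 2.2** For an edge $e=uv$ of $H$, let $N(e)$ be the set of vertices adjacent in $H$ to $u$ or to $v$. It contains $u$ and $v$. An edge of $H$ is *close* to $e$ if it has an end in $N(e)$.

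So two edges are close when they share a vertex or are joined by an edge of $H$. In particular, each edge is close to itself.

**Lemma 1** *Let $F$ be a set of $t\ge1$ edges of a difference $H$, containing at most $Lt$ ordered pairs of close edges. Then the probability $p$ that a uniformly random set $W\subseteq V$ misses $H$ satisfies*
$$p\le\Bigl(1+\frac{2t}{9L}\Bigr)^{-1/2}.$$

**Proof:** For $e=uv\in F$, partition the subsets of $V$ into *$e$-squares*
$$U,\quad U\cup\{u\},\quad U\cup\{v\},\quad U\cup\{u,v\}\qquad (U\subseteq V\setminus\{u,v\}).$$
The values of $f$ on such a square are
$$f(U),\quad f(U)+a,\quad f(U)+b,\quad f(U)+a+b+\sigma(e),\tag{1}$$
where $a$ and $b$ are the sums of the signs of the edges joining $U$ to $u$ and to $v$, respectively. Since $\sigma(e)\neq0$, these four values are not all equal.

Define a function $h_e$ square by square. It is $1$ at the first set where $f$ is largest, $-1$ at the first set where $f$ is smallest, and $0$ at the other two. Let
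$$h=\sum_{e\in F}h_e,\qquad g=\operatorname{sgn}f\quad(\text{with }\operatorname{sgn}0=0).$$

The sum of $gh_e$ over an $e$-square is $\operatorname{sgn}(\max f)-\operatorname{sgn}(\min f)$, the extremes being taken over that square. This is never negative, and it is at least $1$ if the square contains a zero of $f$. A square contains at most three zeros. Hence $\mathbb E[gh_e]\ge p/3$, and
$$\mathbb E[gh]\ge tp/3.\tag{2}$$

By (1), the value $h_e(W)$ is determined by $a$, $b$ and $W\cap\{u,v\}$, and therefore by $W\cap N(e)$. If $e'$ is not close to $e$, then $h_e$ is constant on every $e'$-square, while $h_{e'}$ sums to zero there. So $\mathbb E[h_eh_{e'}]=0$. For a close pair, $\mathbb E[h_eh_{e'}]\le\mathbb E|h_e|=1/2$. Hence
$$\mathbb E[h^2]\le Lt/2.\tag{3}$$

Finally, $\mathbb E[g^2]=1-p\le1-p^2$. By (2), (3) and the Cauchy–Schwarz inequality,
$$(tp/3)^2\le(1-p^2)\,Lt/2,$$
which rearranges to the claim. □

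## 3 Reconstructing Bounded Degree Graphs

We first recall why order $dn$ is best possible for constant $d$. In [9] the graphs are counted with the Egorychev–Falikman theorem on permanents, but a direct count gives the same bound.

Take $d+1$ disjoint sets of $r=\lfloor n/(d+1)\rfloor$ vertices, and place a perfect matching between every two of them. This produces $(r!)^{d(d+1)/2}$ distinct graphs of maximum degree $d$. A query has at most $dn+1$ possible answers, so every algorithm, adaptive or not, needs at least
$$\frac{d(d+1)}{2}\cdot\frac{\log r!}{\log(dn+1)}=\Bigl(\frac12-o(1)\Bigr)dn$$
queries. We now prove the upper bound.

**Theorem 1** *For all integers $n\ge2$ and $d\ge1$, the graphs on $n$ vertices with maximum degree at most $d$ can be reconstructed with*
$$k=\left\lceil 2dn\,\frac{\log(2n^2)}{\log\bigl(1+\frac{n}{36d}\bigr)}\right\rceil$$
*non-adaptive queries. For constant $d$, this is $(4+o(1))dn$.*

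**Proof:** Choose $W_1,\dots,W_k\subseteq V$ uniformly and independently. Let $H$ be the difference of two graphs in the class, and let $m$ be its number of edges. Then $1\le m\le dn$, and $H$ has maximum degree at most $2d$. Thus $|N(e)|\le4d$ for every edge $e$, and at most $8d^2$ edges are close to $e$.

Apply Lemma 1 to the set of all edges of $H$, with $L=8d^2$. The probability that all $k$ queries miss $H$ is at most
$$\Bigl(1+\frac{m}{36d^2}\Bigr)^{-k/2}\le\Bigl(1+\frac{n}{36d}\Bigr)^{-\frac{m}{dn}\cdot\frac k2}\le(2n^2)^{-m}.$$
The first step is Bernoulli's inequality $(1+x)^\theta\le1+\theta x$ with $\theta=m/(dn)\le1$ and $x=n/(36d)$. The second is the choice of $k$.

There are at most $n^{2m}$ signed graphs on $V$ with $m$ edges. So the probability that some difference is missed by all the queries is at most
$$\sum_{m=1}^{dn}n^{2m}(2n^2)^{-m}=\sum_{m=1}^{dn}2^{-m}<1.$$
Some choice of $W_1,\dots,W_k$ therefore separates the class. □

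The form of Lemma 1 is what removes the case distinction. Its bound is below $1$ even for a single edge, and for constant $d$ it decays like $m^{-1/2}$. Bernoulli's inequality then reduces every value of $m$ to the extreme one, $m=dn$.

## 4 Case Studies

Lemma 1 restricts only the average number of close edges, so it also applies when some degrees are large.

### 4.1 Sparse Graphs

Call $G$ *$d$-sparse* if $\mu_G(W)\le d|W|$ for every $W\subseteq V$. We make no attempt to optimize the next constant.

**Theorem 2** *For all integers $n\ge2$ and $d\ge1$, the $d$-sparse graphs on $n$ vertices can be reconstructed with $936\,dn$ non-adaptive queries.*

**Proof:** Again choose the queries uniformly and independently. For each difference $H$ of two $d$-sparse graphs, fix a maximal matching $F$ of $H$. Let $t=|F|\ge1$, and let $S$ be the set of its $2t$ ends.

The set $S$ spans at most $4dt$ edges of $H$. If $e,e'\in F$ are close, then one of these edges has one end in $e$ and the other in $e'$, and each such edge serves at most two ordered pairs. So Lemma 1 applies with $L=8d$. Writing $z=1+t/(36d)$, all the queries miss $H$ with probability at most $z^{-468dn}$.

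Now fix $S$, and with it $t$ and $z$. A difference assigned to $S$ has at most $2dn$ edges. By maximality of the matching, they all lie among the at most $2tn$ pairs that meet $S$. For $1\le j\le 2dn$ we have $\binom{2tn}{j}\le(6tn/j)^j$ and $(2dn/j)^j\le\binom{2dn}{j}$. The number of these differences is therefore at most
$$\sum_{j=1}^{2dn}2^j\binom{2tn}{j}\le\sum_{j=1}^{2dn}\binom{2dn}{j}\Bigl(\frac{6t}{d}\Bigr)^j\le\Bigl(1+\frac{6t}{d}\Bigr)^{2dn}\le z^{432dn},$$
where the last step uses $z^{216}\ge1+6t/d$.

The probability that one of them is missed by all the queries is at most $z^{-36dn}$. This is at most $2^{-n}$, because $z^{36d}\ge1+t\ge2$. There are fewer than $2^n$ non-empty sets $S$, so the total probability of failure is less than $1$. □

### 4.2 Trees, Degenerate Graphs and Growing Degrees

A graph is $d$-sparse whenever its edges can be oriented with all out-degrees at most $d$. Theorem 2 therefore gives the following non-adaptive bounds:

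- $O(n)$ queries for trees, which is [9, Theorem 7].
- $O(dn)$ queries for bipartite graphs whose degrees on one side are at most $d$. This is [9, Theorem 4] with a larger constant.
- $O(dn)$ queries for $d$-degenerate graphs, which is the result of [8].
- $O(dn)$ queries for graphs of maximum degree at most $d$, with an absolute constant, however $d$ grows with $n$.

## 5 Remarks

Lemma 1 is an inequality of Littlewood–Offord type, in the tradition of Erdős [5]. Up to its constant, it follows from the much more general theorem of Kwan and Sauermann on quadratic polynomials [11]; see also [7]. For the present purpose the direct argument is enough.

Like the proof in [9], ours shows that suitable queries exist. It does not give an explicit list of them or an efficient way to recover the graph from the answers. It also leaves a gap between the constants $1/2$ and $4$ of Section 3.
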